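\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\hS}{\widehat S}
\newcommand{\done}{\hfill$\square$\medskip}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\begin{center}
{\bf Adaptive Uzawa algorithm for nonsymmetric saddle point problems:\\
one conjugate gradient step is safe, two can diverge}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The adaptive Uzawa algorithm of Shen and Xiang updates the multiplier by one
damped step of preconditioned conjugate gradients for a symmetric Schur
complement. We determine how far this update can be improved by taking $k$
steps. Let $\alpha$ measure the nonsymmetry of the leading block, let $\kappa$
bound the preconditioned condition number, and let $\beta_k$ be the Chebyshev
error bound for $k$ steps. With exact solves for the leading block, the
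iteration converges for $k=1$ and every damping factor in $(0,2)$. It also
converges for small damping factors if $\alpha\beta_k<1$. Our main result is
that the last condition is sharp, up to an absolute constant $C_*$, for every
$k\ge2$. If $\alpha\beta_k\ge C_*$, there is a problem on which the iteration
fails from an open set of initial guesses for every sequence of damping factors
in $[0,1]$. A worst-case guarantee therefore needs either one step or at least
$(\log\alpha-O(1))/\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}$ steps. The same
threshold holds for the linear inexact algorithm with small parameters. For the
exact algorithm we also show that every $k$ is safe when the relative skew norm
is below a constant times $1/\log\log(\kappa+e^e)$.
\end{abstract}

\section{Introduction}

Let $\langle\cdot,\cdot\rangle$ and $|\cdot|$ be the Euclidean inner product and
norm, and let $\|\cdot\|$ be the spectral norm. For a symmetric positive definite
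(spd) matrix $G$, put $\|v\|_G^2=\langle Gv,v\rangle$. We study the real system
\begin{equation}\label{sys}
\begin{bmatrix}A&B\\B^T&-D\end{bmatrix}\begin{bmatrix}x\\y\end{bmatrix}
=\begin{bmatrix}f\\g\end{bmatrix}.
\end{equation}
The $n\times n$ matrix $A$ has an spd symmetric part $A_s$, the matrix $B$ is
$n\times m$, and $D$ is symmetric positive semidefinite. Two Schur complements
will be used,
\[
S=B^TA^{-1}B+D,\qquad H=B^TA_s^{-1}B+D,
\]
and $H$ is assumed to be spd.

Discrete Oseen equations are the standard source of such systems. Bramble,
Pasciak and Vassilev \cite{BPV} proved convergence of Uzawa algorithms for them
under scaling conditions on the preconditioners. For symmetric $A$, Hu and Zou
avoided the scaling of the Schur complement preconditioner by a steepest descent
parameter \cite{HZ01}, and then proposed both steepest descent and conjugate
gradient updates of the multiplier \cite{HZ02}. Variable parameters for
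nonsymmetric $A$ were studied by Shen and Xiang \cite{SX} and by Ito, Xiang and
Zou \cite{IXZ}. Xu, Jiang and Gao \cite{XJG} used a residual-minimizing step.

As in \cite{BPV,SX}, we measure nonsymmetry by a number $\alpha\ge1$ with
\begin{equation}\label{alpha}
\langle Av,w\rangle\le\alpha\|v\|_{A_s}\|w\|_{A_s}\qquad\text{for all }v,w.
\end{equation}
Equivalently, the skew-symmetric matrix $K=A_s^{-1/2}(A-A_s)A_s^{-1/2}$ has norm
at most $\sigma=\sqrt{\alpha^2-1}$. Let $\hS$ be an spd preconditioner for $H$.
For $\kappa>1$, the class $\mathcal P(\alpha,\kappa)$ consists of all systems
\eqref{sys}, each with its preconditioner, that satisfy \eqref{alpha} and
$\mathrm{cond}(\hS^{-1}H)\le\kappa$. Our starting point is the following method.

\head{Algorithm 1.1} (Shen--Xiang \cite{SX}). For $i=0,1,\dots$, compute
\begin{gather*}
x_{i+1}=A^{-1}(f-By_i),\qquad g_i=B^Tx_{i+1}-Dy_i-g,\\
y_{i+1}=y_i+\theta\tau_i\hS^{-1}g_i,\qquad
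\tau_i=\langle g_i,\hS^{-1}g_i\rangle/\|\hS^{-1}g_i\|_H^2,
\end{gather*}
with $\tau_i=1$ if $g_i=0$.

\medskip
The vector $\tau_i\hS^{-1}g_i$ is the first iterate of the preconditioned
conjugate gradient (PCG) method for $Hz=g_i$. Further iterates need no further
solve with $A$, so using them is the obvious way to improve the algorithm. Let
$\Psi_k(r)$ be the $k$th PCG iterate for $Hz=r$, started at zero. It is the
$H$-orthogonal projection of $H^{-1}r$ onto
$\mathrm{span}\{(\hS^{-1}H)^j\hS^{-1}r:0\le j<k\}$, and
\begin{equation}\label{cheb}
\|H^{-1}r-\Psi_k(r)\|_H\le\beta_k\|r\|_{H^{-1}},\qquad
\beta_k=\frac1{\cosh k\chi},\quad \chi=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.
\end{equation}
The analysis in \cite{SX} uses the step only through \eqref{cheb} with $k=1$. It
gives, for small $\theta$, a contraction in a norm that changes with $i$. Since
\eqref{cheb} improves with $k$, one might expect every $k$ to be at least as safe
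as $k=1$.

We show that this is false, and we locate the step counts for which it fails. One
step converges for all $\theta\in(0,2)$, and $k\ge\log(2\alpha)/\chi$ steps
converge for small $\theta$. But there is an absolute constant $C_*$ such that,
for each
\[
2\le k\le\log(\alpha/C_*)/\chi,
\]
some problem in $\mathcal P(\alpha,\kappa)$ defeats every sequence of damping
factors in $[0,1]$, even an adaptively chosen one. Note that
$1/\chi\sim\sqrt\kappa/2$ for large $\kappa$. It follows in particular that
contraction estimates in changing norms cannot by themselves prove convergence.

The closest earlier results are of two kinds. Golub and Overton \cite{GO} gave
error bounds for nonsymmetric Richardson and Chebyshev iterations in terms of an
inner tolerance. Our condition $\alpha\beta_k<1$ is a routine bound of this
kind. Knyazev and Lashuk \cite{KL} obtained worst-case examples for variable
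preconditioning of spd systems by choosing a new preconditioner at every step.
That freedom is not available here, because the matrices are fixed and the inner
errors are those that PCG actually makes. The case $k=1$ shows that the
distinction matters. Our construction starts from Greenbaum's extremal spectrum
for conjugate gradients \cite{Gr} and uses first-order averaging \cite{SVM}. Its
new ingredient is that, for $k\ge2$, the inner errors do net positive work on a
slowly rotating outer error. We know of no earlier lower bound on the number of
PCG steps in this iteration.

Section 2 treats the exact algorithm and contains the main construction.
Section 3 treats the linear inexact algorithm. Section 4 gives two examples, one
of them an Oseen problem. The recurring notation is collected below.

\begin{center}
\begin{tabular}{l}\hline
$S$, $H$: the exact and the symmetric Schur complement\\
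$\hS$, $A_0$: spd preconditioners for the Schur complement and for $A_s$\\
$\alpha$, $\sigma=\sqrt{\alpha^2-1}$: the bounds on nonsymmetry from \eqref{alpha}\\
$\Psi_k$, $\beta_k=\beta_k(\kappa)$: $k$ PCG steps and their error bound \eqref{cheb}\\
$\ell(\kappa)=1+\pi^{-1}\log(1+\log\kappa)$\\
$e_i=y-y_i$, $e_i^x=x-x_i$: the errors; $\ii$: the imaginary unit\\ \hline
\end{tabular}
\end{center}

\section{Analysis of the exact Uzawa algorithm with $k$ conjugate gradient steps}

We first prove convergence of the following algorithm under three separate
conditions, and then construct the divergent example.

\head{Algorithm 2.1.} For $i=0,1,\dots$, compute
\[
x_{i+1}=A^{-1}(f-By_i),\qquad
y_{i+1}=y_i+\theta_i\Psi_k(B^Tx_{i+1}-Dy_i-g).
\]

Algorithm 1.1 is the case $k=1$, $\theta_i=\theta$. The errors satisfy
$e^x_{i+1}=-A^{-1}Be_i$ and
\begin{equation}\label{err}
e_{i+1}=e_i-\theta_i\Psi_k(Se_i).
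\end{equation}
Since $z=\Psi_k(r)$ is an orthogonal projection, \eqref{cheb} gives
\begin{equation}\label{gal}
(1-\beta_k^2)\|r\|_{H^{-1}}^2\le\langle r,z\rangle=\|z\|_H^2\le\|r\|_{H^{-1}}^2 .
\end{equation}
Three lemmas are needed. The first is standard; compare \cite[Lemma 2.1]{BPV}.

\head{Lemma 2.1.} Under \eqref{alpha},
\[
\|Se\|_{H^{-1}}^2\le\langle Se,e\rangle,\qquad
\|e\|_H^2\le\alpha^2\langle Se,e\rangle,\qquad
\|H^{-1/2}SH^{-1/2}-I\|\le\sigma .
\]
The complex numerical range of $S$ lies in the sector
$|\arg\zeta|\le\arccos(1/\alpha)$.

\smallskip\noindent Proof: We have $H^{-1/2}SH^{-1/2}=U^TGU$, where
\[
U=\begin{bmatrix}A_s^{-1/2}B\\D^{1/2}\end{bmatrix}H^{-1/2},\qquad
G=\begin{bmatrix}(I+K)^{-1}&0\\0&I\end{bmatrix},\qquad U^TU=I.
\]
The matrix $G$ is normal, with eigenvalues $\zeta=1/(1+\ii s)$, $|s|\le\sigma$.
These satisfy $|\zeta|^2=\mathrm{Re}\,\zeta\ge\alpha^{-2}$ and
$|\zeta-1|\le\sigma$, and they lie in the sector. All claims follow. \done

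\head{Lemma 2.2.} Let $\hS=I$, $r\ne0$ and $z=\Psi_k(r)$. Then $r=z/t+\eta$ for
some $t>0$ and some $\eta$ with $\|\eta\|_{H^{-1}}\le\|z\|_H$.

\smallskip\noindent Proof: Let $k'\le k$ be the dimension of the Krylov space.
Let $\widetilde H$ be the compression of $H$ to this space, with eigenvalues
$\mu_1,\dots,\mu_{k'}$. Then $z=\widetilde H^{-1}r=Q(\widetilde H)r$, where
$\lambda Q(\lambda)=1-\prod_j(1-\lambda/\mu_j)$. Put $t=Q(0)=\sum_j1/\mu_j$.

The polynomial $1-Q/t$ vanishes at $0$ and has degree at most $k'-1$. Hence
$\eta=r-z/t$ equals $\widetilde Hw$ for some $w$ in the span of
$r,\dots,H^{k'-2}r$, and for such $w$ we have $\widetilde Hw=Hw$. Therefore
\[
\|\eta\|_{H^{-1}}^2=\langle\eta,w\rangle=\langle\widetilde H^{-1}\eta,\eta\rangle
\le\langle\widetilde H^{-1}r,r\rangle=\|z\|_H^2 .
\]
The inequality holds because $\eta=(I-\widetilde H^{-1}/t)r$ and
$0\le I-\widetilde H^{-1}/t\le I$. \done

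\head{Lemma 2.3.} Let $\hS=I$, $\mathrm{cond}(H)\le\kappa$ and
$\sigma\ell(\kappa)\le1/12$. There is a skew-symmetric $Z$ such that
$P=(I+Z)S$ is symmetric and
\[
\|H^{-1/2}ZH^{1/2}\|\le0.2,\qquad 0.7H\le P\le1.3H .
\]

\smallskip\noindent Proof: We may take $H=\mathrm{diag}(\lambda_j)$. Define
$\mathcal L(X)_{jl}=\lambda_lX_{jl}/(\lambda_j+\lambda_l)$. We bound
$\mathcal L$ by a Fourier integral, a method used for Sylvester equations in
\cite{BDM}. Let $\mu_j$ be the numbers $\log\lambda_j$, translated so that
$|\mu_j|\le\frac12\log\kappa$. Then
\[
\frac{\lambda_l}{\lambda_j+\lambda_l}=\frac12+\frac12\tanh\frac{\mu_l-\mu_j}2
=\frac12+\int_0^\infty\frac{\sin s(\mu_l-\mu_j)}{\sinh\pi s}\,ds .
\]
Entrywise multiplication by $\sin s(\mu_l-\mu_j)$ has norm at most $1$, since
$e^{\ii s(\mu_l-\mu_j)}$ acts by unitary diagonal scalings. By the addition
formula for the sine, its norm is also at most $s\log\kappa$. Splitting the
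integral at $1/(1+\log\kappa)$ and at $1$ gives
\[
\|\mathcal L\|\le\tfrac12+\tfrac1\pi+\tfrac1\pi\log(1+\log\kappa)
+\tfrac1\pi\log\coth\tfrac\pi2\le\ell(\kappa).
\]

Put $N=H^{-1/2}SH^{-1/2}-I$ and $X(Y)=(N+YN)^T-(N+YN)$. By Lemma 2.1, the map
$Y\mapsto\mathcal L(X(Y))$ has Lipschitz constant at most $1/6$. Its fixed point
satisfies $\|Y\|\le(1+\|Y\|)/6$, so $\|Y\|\le0.2$. As $X=X(Y)$ is
skew-symmetric, so is $Z=H^{1/2}YH^{-1/2}$, whose entries are
$\sqrt{\lambda_j\lambda_l}X_{jl}/(\lambda_j+\lambda_l)$. Also $Y-Y^T=X$. Hence
$H^{-1/2}PH^{-1/2}=I+Y+N+YN$ is symmetric. Finally,
$\|Y+N+YN\|\le0.2+1.2/12=0.3$. \done

\head{Theorem 2.1.} On every problem in $\mathcal P(\alpha,\kappa)$,
Algorithm 2.1 with constant $\theta_i=\theta$ converges geometrically from every
initial guess in each of the following cases:

(i) $k=1$ and $0<\theta<2$;

(ii) $\alpha\beta_k<1$ and $0<\theta<2(1-\alpha\beta_k)$;

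(iii) $k$ is arbitrary, $\sigma\le1/(12\ell(\kappa))$ and $0<\theta\le1$.

\smallskip\noindent Proof: Write $e=e_i\ne0$, $e_+=e_{i+1}$, $r=Se$,
$z=\Psi_k(r)$ and $s^2=\langle Se,e\rangle$. By \eqref{gal} and Lemma 2.1,
$\|z\|_H\le\|r\|_{H^{-1}}\le s$ and $\|e\|_H\le\alpha s$.

(i) Here $z=\tau\hS^{-1}r$ with $\tau\ge1/\lambda_{\max}(\hS^{-1}H)$, and
$\|z\|_{\hS}^2=\tau\langle r,z\rangle\le\tau s^2$. Thus
\[
\|e_+\|_{\hS}^2\le\|e\|_{\hS}^2-\theta(2-\theta)\tau s^2
\le\Bigl(1-\frac{\theta(2-\theta)}{\alpha^2\kappa}\Bigr)\|e\|_{\hS}^2 .
\]

(ii) By \eqref{cheb}, $\langle Hz,e\rangle\ge s^2-\beta_ks\|e\|_H$. Hence
\begin{equation}\label{energy}
\|e_+\|_H^2\le\|e\|_H^2-\theta(2-\theta)s^2+2\theta\beta_ks\|e\|_H .
\end{equation}
The right side is at most
$\bigl(1-\theta(2-2\alpha\beta_k-\theta)/\alpha^2\bigr)\|e\|_H^2$.

(iii) The change of variable $y\mapsto\hS^{1/2}y$ reduces the problem to
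$\hS=I$. Take $\eta$ from Lemma 2.2 and $Z,P$ from Lemma 2.3. Since
$\langle Zz,z\rangle=0$,
\[
\langle Pe,z\rangle=\langle r,z\rangle+\langle Z\eta,z\rangle\ge0.8\|z\|_H^2 .
\]
Therefore $\|e_+\|_P^2\le\|e\|_P^2-\theta(1.6-1.3\theta)\|z\|_H^2$. By
\eqref{gal} and Lemma 2.1,
$\|z\|_H^2\ge(1-\beta_k^2)(1-\sigma)^2\|e\|_H^2$, which completes the proof.
\done

\emph{We turn to the lower bound.} For the rest of this section $k\ge2$. The
constants in $O(\cdot)$ are absolute; in particular they do not depend on $k$.

\head{Lemma 2.4.} Suppose that $\beta=\beta_k(\kappa)\le1/300$, and put
\[
\lambda_j=1+(\kappa-1)\sin^2\frac{j\pi}{2k},\qquad j=0,\dots,k.
\]
There are positive weights $w_j$ with sum $1$ such that
\begin{equation}\label{quad}
\sum_j(-1)^jw_j\rho(\lambda_j)=\beta\rho(0)
\quad\text{for all polynomials $\rho$ of degree at most $k$.}
\end{equation}
Divide the indices into the classes $I_0=\{j\equiv0\bmod4\}$,
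$I_1=\{j\text{ odd}\}$ and $I_2=\{j\equiv2\bmod4\}$, and let
$W_a=\sum_{j\in I_a}w_j$. Then $W_0,W_1,W_2\ge1/10$ and $W_2\le1/2$.

\smallskip\noindent Proof: Take $w_j$ proportional to $\epsilon_j/\lambda_j$,
where $\epsilon_0=\epsilon_k=1/2$ and $\epsilon_j=1$ otherwise. The $\lambda_j$
are the Chebyshev extreme points of $[1,\kappa]$. The barycentric formula for
these points \cite[Section 5]{BT}, evaluated at $0$, shows that the left side of
\eqref{quad} is a constant multiple of $\rho(0)$. The shifted Chebyshev
polynomial has $\rho(\lambda_j)=(-1)^j$ and $\rho(0)=\cosh k\chi$, so the
constant is $\beta$.

Taking $\rho=1$ gives $W_1=(1-\beta)/2$ and $W_0+W_2=(1+\beta)/2$. Next,
$2w_0\ge w_1\ge w_2\ge\dots\ge w_k$. Grouping the indices in fours gives
$1\le7W_0$, and therefore $W_2\le1/2$. From $\cosh k\chi\ge300$ we get
$k\chi\ge2\pi$. Since $\kappa-1=\sinh^{-2}(\chi/2)\le4/\chi^2$,
\[
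w_0/w_2\le\lambda_2\le1+4\pi^2/(k\chi)^2\le2 .
\]
Thus $1=w_0+w_1+\sum_{j\ge2}w_j\le6w_2+4W_2\le10W_2$. \done

We keep the notation of Lemma 2.4. Let $m=2k+2$, and split $v\in\mathbb R^m$
into blocks $v_0,\dots,v_k\in\mathbb R^2$. Put
\[
\xi_j=v_j/\sqrt{w_j},\qquad \|v\|_*=\max_j|\xi_j|\ge|v| .
\]
Let $H=\mathrm{diag}(\lambda_0I_2,\dots,\lambda_kI_2)$ and $\hS=I$, and suppose
that no block of $v$ vanishes. Then $v-H^{1/2}\Psi_k(H^{1/2}v)=\rho(H)v$, where
$\rho$ minimizes $\sum_j\rho(\lambda_j)^2|v_j|^2$ among polynomials of degree at
most $k$ with $\rho(0)=1$. By \eqref{quad}, the only constraint on the $k+1$
values $\rho(\lambda_j)$ is $\sum_j(-1)^jw_j\rho(\lambda_j)=\beta$. The
Cauchy--Schwarz inequality identifies the minimizer, and we obtain
\begin{equation}\label{F}
H^{1/2}\Psi_k(H^{1/2}v)=v-\beta F(v),
\end{equation}
where
\[
F(v)_j=(-1)^jh\,\frac{v_j}{|\xi_j|^2},\qquad
h=\Bigl(\sum_l\frac{w_l}{|\xi_l|^2}\Bigr)^{-1}.
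\]

Next we choose a plane in $\mathbb R^m$. The matrices
\[
\Sigma_0=\frac1{50}\begin{bmatrix}3&0\\0&1\end{bmatrix},\qquad
\Sigma_2=\frac1{50}\begin{bmatrix}25&1\\1&25\end{bmatrix},\qquad
\Sigma_1=I_2-\Sigma_0-\Sigma_2
\]
have their eigenvalues in $[1/50,1]$. Define $E:\mathbb R^2\to\mathbb R^m$ by
\[
(Ep)_j=\sqrt{w_j/W_a}\;\Sigma_a^{1/2}p\qquad(j\in I_a),
\]
and put $\Pi=I-EE^T$. Then $E^TE=I_2$, and for $v=Ep$ we have
$|p|/8\le|\xi_j|\le4|p|$ for every $j$. We identify $\mathbb R^2$ with
$\mathbb C$, and let $J$ be the matrix of multiplication by $\ii$.

\head{Lemma 2.5.} There are absolute constants $L\ge1$ and $\gamma>0$ with the
following properties.

(i) If $p\ne0$ and $\|v-Ep\|_*\le|p|/16$, then no block of $v$ vanishes, and
\[
\|F(v)\|_*\le L|p|,\quad\|\Pi F(v)\|_*\le L|p|,\quad
\|F(v)-F(Ep)\|_*\le L\|v-Ep\|_* .
\]

(ii) The function
$\Gamma(\phi)=\langle F(Ee^{\ii\phi}),E(\ii e^{\ii\phi})\rangle$ has period
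$\pi$, both $\Gamma$ and $\Gamma'$ are $O(1)$, and the mean value $\bar\Gamma$
of $\Gamma$ is at least $\gamma$.

\smallskip\noindent Proof: (i) By homogeneity we may take $|p|=1$. On the
segment from $Ep$ to $v$, every $|\xi_j|$ lies in $[1/16,5]$. There
$\xi_j/|\xi_j|^2$ is bounded and Lipschitz with absolute constants. The same is
true of $h$ with respect to $\|\cdot\|_*$, because the $w_l$ sum to $1$. It
remains to note that $\|\Pi u\|_*\le\|u\|_*+4|E^Tu|\le5\|u\|_*$ for every $u$.

(ii) Let $v=Ee^{\ii\phi}$ and
$s_a=\langle\Sigma_ae^{\ii\phi},e^{\ii\phi}\rangle$. Then $|\xi_j|^2=s_a/W_a$
for $j\in I_a$, and
\[
s_0=\tfrac1{25}+\tfrac1{50}\cos2\phi,\qquad
s_2=\tfrac12+\tfrac1{50}\sin2\phi,\qquad s_1=1-s_0-s_2 .
\]
Since $E(\ii e^{\ii\phi})=dv/d\phi$, we find that $\Gamma=h\,d\Lambda/d\phi$, with
\[
h=\Bigl(\sum_a\frac{W_a^2}{s_a}\Bigr)^{-1},\qquad
\Lambda=\frac12\sum_a(-1)^aW_a\log s_a .
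\]
This gives the period and the bounds on $\Gamma$ and $\Gamma'$.

As $\phi$ runs over $[0,\pi]$, the point $(s_0,s_2)$ goes once counterclockwise
around a disc $\Omega$ of radius $1/50$. Regard $h$ and $\Lambda$ as functions of
$(s_0,s_2)$, and put $t_a=(-1)^aW_a/s_a$. For $a=0,2$,
\[
\partial h/\partial s_a=h^2(t_a^2-t_1^2),\qquad
\partial\Lambda/\partial s_a=(t_a-t_1)/2 .
\]
Green's theorem now yields
\begin{equation}\label{green}
\pi\bar\Gamma=\oint_{\partial\Omega}h\,d\Lambda
=\iint_\Omega\frac{h^2}2\,(t_0-t_1)(t_2-t_1)(t_0-t_2)\,ds_0\,ds_2 .
\end{equation}
On $\Omega$ we have $s_0\le0.06$, $s_2\ge0.48$ and $s_a\ge0.02$ for all $a$. By
Lemma 2.4,
\[
h\ge1/50,\qquad t_0\ge5/3,\qquad0<t_2\le25/24,\qquad t_1\le-1/10 .
\]
The integrand is therefore bounded below by a positive absolute constant. \done

Let $\Phi(\phi)=\int_0^\phi(\Gamma-\bar\Gamma)$. It is periodic, and $\Phi$,
$\Phi'$, $\Phi''$ are $O(1)$. We measure the size of $p\ne0$ by
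\[
V(p)=|p|\exp(-\beta\Phi(\arg p)),
\]
which removes the oscillating part of its growth.

\head{Lemma 2.6.} There are absolute constants $C_0\ge1$ and $\bar\beta>0$, with
$\bar\beta\le1/300$ and $14L\bar\beta\le1/16$, such that the following holds for
$\beta\le\bar\beta$ and $R\ge C_0/\beta$. First, $0.9|p|\le V(p)\le1.1|p|$.
Second, suppose that $p\ne0$, $0\le\theta\le1$ and
\begin{equation}\label{near}
\|v-Ep\|_*\le14L\beta|p|,\qquad|E^Tv-p|\le2|p|/R .
\end{equation}
Then
\begin{equation}\label{pstep}
p_+=p-\frac{\theta}{1+\ii R}\,E^T\bigl(v-\beta F(v)\bigr)
\end{equation}
satisfies
\[
|p_+-p|\le\frac{2\theta}R|p|,\qquad
V(p_+)\ge\exp\Bigl(\frac{\gamma\beta\theta}{2R}\Bigr)V(p).
\]

\smallskip\noindent Proof: The first claim holds for small $\bar\beta$. Let
$\phi=\arg p$, and let $\psi$ be the complex number $E^TF(Ep)/p$. Then
$|\psi|\le L$ and $\mathrm{Im}\,\psi=\Gamma(\phi)$. By \eqref{near} and
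Lemma 2.5(i),
\[
E^T(v-\beta F(v))=p\,\bigl(1-\beta\psi+O(\beta^2+R^{-1})\bigr).
\]
Since $-1/(1+\ii R)=\ii/R+O(R^{-2})$, it follows that
\[
\frac{p_+}p-1=\frac\theta R\bigl(\ii-\ii\beta\psi+O(\beta^2+R^{-1})\bigr).
\]
As $R^{-1}\le\beta$, this has modulus at most $2\theta/R$ for small
$\bar\beta$. The same expansion holds for $\log(p_+/p)$, since the two differ by
$O(\theta^2/R^2)$. Its real and imaginary parts are
\[
\log\frac{|p_+|}{|p|}=\frac\theta R\bigl(\beta\Gamma(\phi)+O(\beta^2+R^{-1})\bigr),
\qquad
\phi_+-\phi=\frac\theta R\bigl(1+O(\beta)\bigr).
\]
By Taylor's formula,
$\Phi(\phi_+)-\Phi(\phi)=\frac\theta R(\Gamma(\phi)-\bar\Gamma+O(\beta))$. Hence
\[
\log\frac{V(p_+)}{V(p)}
=\frac{\beta\theta}R\Bigl(\bar\Gamma+O\bigl(\beta+\tfrac1{\beta R}\bigr)\Bigr).
\]
The implied constant does not depend on $\bar\beta$ or $C_0$. We choose these two
so that the error term is at most $\gamma/2$ in modulus. \done

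\head{Theorem 2.2.} There are absolute constants $C_*,c_*>0$ with the following
property. Let $k\ge2$, $\kappa>1$ and $\alpha\beta_k(\kappa)\ge C_*$. Then
$\mathcal P(\alpha,\kappa)$ contains a problem with $n=m=2k+2$, $D=0$,
$A_s=\hS=I$ and $A-I$ of rank two, and there is a nonempty open cone of initial
errors $e_0$, such that Algorithm 2.1 satisfies
\begin{equation}\label{grow}
\|e_i\|_H\ge\frac12\exp\Bigl(c_*\beta_k^2\sum_{l<i}\theta_l\Bigr)\|e_0\|_H
\qquad(i\ge0)
\end{equation}
for every sequence $\theta_0,\theta_1,\ldots\in[0,1]$.

\smallskip\noindent Proof: Put $C_*=2C_0/\bar\beta$ and
$\beta=\min\{\beta_k(\kappa),\bar\beta\}$, so that
$\beta\ge\bar\beta\beta_k(\kappa)$. The function $\beta_k$ is continuous and
increasing, with limit $0$ at $1$. Hence $\beta=\beta_k(\kappa')$ for some
$\kappa'\in(1,\kappa]$. Construct $H$ and $E$ for $\kappa'$, and take
\begin{equation}\label{example}
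A=I+R\,EJE^T,\qquad B=H^{1/2},\qquad D=0,\qquad\hS=I,\qquad R=C_0/\beta .
\end{equation}
Then $A_s=I$ and $B^TA_s^{-1}B=H$. Also $\sqrt{1+R^2}\le2R\le\alpha$, so the
problem lies in $\mathcal P(\alpha,\kappa)$.

Let $u_i=Be_i$, and write
\begin{equation}\label{split}
A^{-1}u_i=Ep_i+b_i,\qquad E^Tb_i=0 .
\end{equation}
Then $u_i=E((1+\ii R)p_i)+b_i$. Put $v^{(i)}=H^{-1/2}Se_i=A^{-1}u_i$. As long as
no block of $v^{(i)}$ vanishes, \eqref{err} and \eqref{F} give
$u_{i+1}=u_i-\theta_i(v^{(i)}-\beta F(v^{(i)}))$. Thus $p_{i+1}$ is given by
\eqref{pstep}, and
\[
b_{i+1}=(1-\theta_i)b_i+\theta_i\beta\,\Pi F(v^{(i)}).
\]

Let the cone consist of the $e_0$ with $p_0\ne0$ and
$\|b_0\|_*<2L\beta V(p_0)$. Suppose that $p_i\neq0$ and
$\|b_i\|_*\le2L\beta V(p_i)$. Then \eqref{near} holds, and Lemmas 2.5 and 2.6 give
\begin{gather*}
V(p_{i+1})\ge\exp\Bigl(\frac{\gamma\beta\theta_i}{2R}\Bigr)V(p_i),\\
\|b_{i+1}\|_*\le(1-\theta_i)\,2L\beta V(p_i)+\theta_iL\beta|p_i|
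\le2L\beta V(p_{i+1}).
\end{gather*}
By induction these inequalities hold for all $i$. Finally,
$\|e_i\|_H^2=(1+R^2)|p_i|^2+|b_i|^2$ and $|b_i|\le|p_i|/16$. Hence
\[
\frac{\|e_i\|_H}{\|e_0\|_H}\ge\frac{0.9}{1.1^2}\,\frac{V(p_i)}{V(p_0)},
\]
and \eqref{grow} follows with $c_*=\gamma\bar\beta^2/(2C_0)$. \done

Call $k$ \emph{safe} for $\mathcal P(\alpha,\kappa)$ if each problem in the class
admits a constant $\theta\in(0,1]$ for which Algorithm 2.1 converges from every
initial guess. Theorems 2.1 and 2.2 and the inequalities
$e^s/2<\cosh s\le e^s$ for $s\ge0$ give the following.

\head{Corollary 2.1.} The value $k=1$ is safe, and so is every
$k\ge\log(2\alpha)/\chi$. No $k$ with $2\le k\le\log(\alpha/C_*)/\chi$ is safe.
For $k\ge2$, the supremum $\sigma_*$ of the skew bounds $\sigma$ for which $k$ is
safe satisfies
\[
\max\Bigl\{\sinh k\chi,\ \frac1{12\ell(\kappa)}\Bigr\}\le\sigma_*\le C_*\cosh k\chi .
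\]

The last two bounds agree up to an absolute factor when $k\ge\sqrt\kappa/2$. In
all cases they agree up to a factor $O(\ell(\kappa))$, and $\ell(\kappa)<2$ for
$\kappa\le10^9$.

\head{Remark.} 1. The growth rate in \eqref{grow} is optimal up to the constant
$c_*$. For $0\le\theta\le1$, inequality \eqref{energy} gives
$\|e_+\|_H^2\le(1+\theta\beta_k^2)\|e\|_H^2$ on every problem in
$\mathcal P(\alpha,\kappa)$.

2. Formula \eqref{green} shows where $k\ge2$ is used. For $k=1$ there are only two
nodes. The masses $s_a$ then move along a segment, and $\oint h\,d\Lambda=0$.
Three nodes allow them to enclose an area. The proof of Theorem 2.1(i) instead
exploits the monotonicity of the Euclidean error, which is classical for
symmetric problems \cite{HS}.

3. Shen and Xiang also suggest using the symmetric part $S_s$ of $S$ in place of
$H$ in the step size. This does not remove the obstruction. In \eqref{example},
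take $A=(I-R\,EJE^T)^{-1}$, which again satisfies \eqref{alpha}. Then $S_s=B^2$.
The recurrence for $b_i$ is unchanged, and \eqref{pstep} holds with $\theta$
replaced by $(1+R^2)\theta$. The same induction shows that $V(p_i)$ is
nondecreasing for all $\theta_i\in[0,1/\alpha^2]$, and unbounded if
$\sum\theta_i=\infty$.

\section{Analysis of the linear inexact Uzawa algorithm with $k$ conjugate
gradient steps}

We now replace the solve with $A$ by one relaxation step. Let $A_0$ be spd with
\begin{equation}\label{A0}
A_0\le A_s\le\kappa_0A_0 .
\end{equation}
Put $M=B^TA_0^{-1}B+D$, and let $\Psi_k^M$ denote $k$ PCG steps for $M$ with
preconditioner $\hS$. For $k=1$ and constant $\delta_i$, the following is
Algorithm 3.1 of \cite{SX}.

\head{Algorithm 3.1.} For $i=0,1,\dots$, compute
\begin{align*}
x_{i+1}&=x_i+\omega A_0^{-1}(f-Ax_i-By_i),\\
y_{i+1}&=y_i+\delta_i\Psi_k^M(B^Tx_{i+1}-Dy_i-g).
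\end{align*}

\head{Theorem 3.1.} (i) Assume \eqref{alpha}, \eqref{A0},
$\mathrm{cond}(\hS^{-1}M)\le\kappa$ and $0<\omega\le1/(\alpha^2\kappa_0)$. If
$k=1$ or $\alpha\beta_k<1$, there is a $\delta_0>0$, depending on the problem,
on $k$ and on $\omega$, such that Algorithm 3.1 converges geometrically from
every initial guess for each constant $\delta_i=\delta\in(0,\delta_0]$.

(ii) Let $k\ge2$ and $\alpha\beta_k\ge C_*$. Take the problem of Theorem 2.2 with
$A_0=A_s$, so that $\kappa_0=1$ and $M=H$. There is a nonempty open cone of
initial errors $(e_0^x,e_0)$ such that, for every $\omega\in(0,1/\alpha^2]$ and
every sequence $\delta_i\in[0,\omega/4]$, inequality \eqref{grow} holds with
$\delta_l$ in place of $\theta_l$.

\medskip
For part (i) we use the strict bounded real lemma \cite[Chapter 13]{ZDG} in the
following form. Suppose that the real matrix $T$ has all its eigenvalues in the
open right half-plane and that
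$\beta\sup_{s\in\mathbb R}\|T(\ii sI+T)^{-1}\|<1$. Then there is an spd $X$ for
which $T^TX+XT-X^2-\beta^2T^TT$ is positive definite.

\head{Lemma 3.1.} Assume \eqref{alpha}, and let $T=M^{-1/2}SM^{-1/2}$ and
$0\le\beta<1/\alpha$. There are an spd $X$ and a number $c>0$ such that
\[
\langle Xu,Tu\rangle-\beta|Xu|\,|Tu|\ge c|u|^2\qquad\text{for all }u.
\]

\smallskip\noindent Proof: By Lemma 2.1, the numerical ranges of $T$ and $T^{-1}$
lie in the sector $|\arg\zeta|\le\arccos(1/\alpha)$ and exclude $0$. For $\zeta$
in this sector and $s$ real, $|1+\ii s\zeta|\ge1/\alpha$. Hence
\[
\|T(\ii sI+T)^{-1}\|=\|(I+\ii sT^{-1})^{-1}\|\le\alpha .
\]
Apply the bounded real lemma and use
$2\beta|Xu||Tu|\le|Xu|^2+\beta^2|Tu|^2$. \done

To write the algorithm in terms of errors, put $q_i=-e^x_{i+1}-A^{-1}Be_i$. This
is the difference between $x_{i+1}$ and the result of an exact solve. Direct
substitution gives
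\begin{equation}\label{inex}
\begin{split}
z_i&=\Psi_k^M(Se_i+B^Tq_i),\qquad e_{i+1}=e_i-\delta_iz_i,\\
q_{i+1}&=(I-\omega A_0^{-1}A)\bigl(q_i+A^{-1}B(e_i-e_{i+1})\bigr).
\end{split}
\end{equation}
By \eqref{alpha} and \eqref{A0},
$\|Aq\|_{A_0^{-1}}^2\le\alpha^2\kappa_0\|q\|_{A_s}^2$. Therefore
\begin{equation}\label{inner}
\|(I-\omega A_0^{-1}A)q\|_{A_0}^2\le(1-\omega)\|q\|_{A_0}^2
\qquad\text{if }0<\omega\le1/(\alpha^2\kappa_0).
\end{equation}

\emph{We now prove Theorem 3.1.} In part (i), the positive constants $c$ and $C$
may depend on the problem, on $k$ and on $\omega$, but not on $\delta$. We have
$|z_i|\le C(|e_i|+|q_i|)$, and there is a fixed spd matrix $G$ with
\[
\langle Ge_i,z_i\rangle\ge c|e_i|^2-C|e_i||q_i| .
\]
For $k=1$, take $G=\hS$. Indeed, $\hS z_i=\tau_i(Se_i+B^Tq_i)$, and $\tau_i$ lies
between two positive constants. For $\alpha\beta_k<1$, take
$G=M^{1/2}XM^{1/2}$, and combine Lemma 3.1 with the bound \eqref{cheb} for $M$.

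For $\delta\le1$, it follows from \eqref{inex} and \eqref{inner} that
\begin{align*}
\|e_{i+1}\|_G^2+\|q_{i+1}\|_{A_0}^2\le{}&\|e_i\|_G^2+(1-\omega)\|q_i\|_{A_0}^2
-2c\delta|e_i|^2\\
&+C\bigl(\delta|e_i||q_i|+\delta|q_i|^2+\delta^2|e_i|^2\bigr).
\end{align*}
The mixed term is at most
$\frac\omega2\|q_i\|_{A_0}^2+C\delta^2|e_i|^2$, with a larger $C$. For small
$\delta$ this is a strict contraction in a fixed norm, which proves (i).

For part (ii), define $u_i=Be_i$, $p_i$ and $b_i$ by \eqref{split}, and write
$q_i=Ed_i+c_i$ with $E^Tc_i=0$. The normalized residual is now
\[
v^{(i)}=H^{-1/2}(Se_i+B^Tq_i)=E(p_i+d_i)+b_i+c_i .
\]
We drop the index $i$. By \eqref{F} and \eqref{inex}, $p_+$ is given by
\eqref{pstep} with $\theta=\delta$, and
\begin{align*}
b_+&=b-\delta\bigl(b+c-\beta\,\Pi F(v)\bigr),\\
c_+&=(1-\omega)(c+b-b_+),\\
d_+&=\bigl(1-\omega(1+\ii R)\bigr)(d+p-p_+).
\end{align*}
We claim that the following conditions are preserved:
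\begin{equation}\label{cone}
p\ne0,\qquad\|b\|_*\le4L\beta|p|,\qquad\|c\|_*\le2L\beta|p|,\qquad|d|\le2|p|/R .
\end{equation}
They imply \eqref{near}, because $6L\beta+8/R\le14L\beta$. By Lemma 2.6,
$|p_+-p|\le2\delta|p|/R$, and so $|p_+|\ge(1-\delta/4)|p|$. By \eqref{inner},
$|1-\omega(1+\ii R)|\le1-\omega/2$. By Lemma 2.5,
$\|b-b_+\|_*\le7\delta L\beta|p|$. Using $\omega\ge4\delta$, we obtain
\begin{align*}
\|b_+\|_*&\le\bigl(4(1-\delta)+3\delta\bigr)L\beta|p|
=(4-\delta)L\beta|p|\le4L\beta|p_+|,\\
\|c_+\|_*&\le(1-\omega)(2+7\delta)L\beta|p|\le(2-\delta)L\beta|p|\le2L\beta|p_+|,\\
|d_+|&\le(1-\omega/2)(2+2\delta)|p|/R\le(2-2\delta)|p|/R\le2|p_+|/R .
\end{align*}
This proves the claim.

Let the cone consist of the initial errors for which $p_0$, $b_0$ and the two
components of $\tilde q=-e_0^x-A^{-1}Be_0$ satisfy \eqref{cone} strictly. It is
open and does not depend on $\omega$. Since $q_0=(I-\omega A)\tilde q$, the
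conditions \eqref{cone} hold at $i=0$, and hence for all $i$. Lemma 2.6 then
gives the growth of $V(p_i)$, and \eqref{grow} follows as in the proof of
Theorem 2.2. \done

\head{Remark.} The threshold for $\alpha\beta_k$ does not involve $\kappa_0$, and
failure occurs even with the ideal preconditioner $A_0=A_s$. For $k=1$, part (i)
covers only sufficiently small $\delta$. We make no claim about the whole range
$\delta<1/2$ stated in \cite[Theorem 3.1]{SX}.

\section{Examples}

The two examples below are analytic. Both use the fact that the induction in
Theorem 2.2 works for every $R\ge C_0/\beta$. The exponent $c_*\beta_k^2$ in
\eqref{grow} is then replaced by $\gamma\beta/(2R)$.

We first take $k=2$. Each class $I_a$ has one element, and
\[
H=\mathrm{diag}\Bigl(I_2,\frac{1+\kappa}2I_2,\kappa I_2\Bigr),\qquad
E=\begin{bmatrix}\Sigma_0^{1/2}\\\Sigma_1^{1/2}\\\Sigma_2^{1/2}\end{bmatrix},
\qquad\beta_2=\frac{(\kappa-1)^2}{\kappa^2+6\kappa+1}.
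\]
Let $R$ be large, and choose $\kappa$ so that $\beta_2=C_0/R$. Then $\kappa-1$
has order $R^{-1/2}$, so $\hS=I$ is an almost exact preconditioner for $H$. On
the problem \eqref{example}, with any constant $\theta\in(0,1]$, Algorithm 2.1
behaves as follows.

\begin{center}
\begin{tabular}{cll}\hline
PCG steps&Behaviour&Reason\\\hline
$1$&converges from every start&Theorem 2.1(i)\\
$2$&diverges on an open cone&Theorem 2.2\\
$3$&converges from every start&$\Psi_3=H^{-1}$, and \eqref{energy} with $\beta_k=0$\\\hline
\end{tabular}
\end{center}

Next we consider the Oseen problem
\[
-\nu\Delta\mathbf u+\partial_{x_1}\mathbf u+\nabla\mathsf p=\mathbf f,\qquad
\mathrm{div}\,\mathbf u=0,
\]
with $2\pi$-periodic fields of mean zero in two dimensions. Discretize it by the
Fourier--Galerkin method, in an orthonormal basis, with wave numbers
$0<\max\{|j_1|,|j_2|\}\le N$. Then $\sigma=1/\nu$ and $H=\nu^{-1}I$. The inverse
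of $T=H^{-1/2}SH^{-1/2}$ has the symbol $1+\ii j_1/(\nu|j|^2)$.

Let $2\le k\le N$, $\kappa>1$ and $\nu\le\beta_k(\kappa)/C_*$. Let $\mathcal U$ be
the space of pressures spanned by $\cos x_1$, $\sin x_1$ and by $\cos lx_2$,
$\sin lx_2$ for $1\le l\le k$. On the first two functions $T^{-1}$ acts as
$I+\nu^{-1}\partial_{x_1}$, and on the others it is the identity. So
$T^{-1}$ restricted to $\mathcal U$ is orthogonally similar to the matrix $A$ of
\eqref{example}, with $R=1/\nu\ge C_0/\beta$.

In the variable $H^{1/2}e_i$, the recurrence \eqref{err} depends only on $T$ and
on $H^{1/2}\hS^{-1}H^{1/2}$. Choose $\hS$ so that the latter matrix is the
identity on $\mathcal U^\perp$, and corresponds on $\mathcal U$ to
$\mathrm{diag}(\lambda_jI_2)$ under the same similarity. Then $\hS$ is spd and
$\mathrm{cond}(\hS^{-1}H)\le\kappa$. For initial errors in a relatively open cone
of $\mathcal U$, Algorithm 2.1 fails to converge for every damping sequence in
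$[0,1]$. The obstruction thus occurs for an Oseen operator, although the
preconditioner has been chosen to provoke it.

\section{Conclusion}

The adaptive Uzawa algorithm with exact solves converges for every spd
preconditioner and every damping factor in $(0,2)$. This property belongs to the
single steepest descent step and is lost with any fixed number $k\ge2$ of
conjugate gradient steps. To guarantee convergence with $k\ge2$, the Chebyshev
bound must be reduced to order $1/\alpha$, and damping is no substitute. The same
threshold governs the linear inexact algorithm with small parameters.

Two questions remain open. The constant $C_*$ produced by our proof is very
large, and its best value is unknown. We also do not know whether the factor
$\ell(\kappa)$ can be removed from Theorem 2.1(iii), which would determine the
critical skew norm up to an absolute constant for all $k\ge2$ and all $\kappa$.

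\end{document}
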